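# COUNTING MARGINAL INDEPENDENCE MODELS AND UNION-CLOSED FAMILIES: THE SECOND TERM WITHIN A FACTOR OF TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many bits are needed to record which statements "x is independent of y" hold in a discrete distribution on $n$ variables. The answer is shown to be $\binom{n}{\lfloor n/2\rfloor}(1+\theta/n)$, where $9/8-o(1)\le\theta\le 2+o(1)$. The same bounds hold for fixed-context statements, for union-closed families, and for the largest size of a family in which no set is a union of others. The leading term follows from earlier work. The contribution here is the second term, whose order is determined and whose constant is located within a factor of $16/9$. Lowering the constant 2 would improve the packing bound for constant weight codes.

## 1. INTRODUCTION

Geiger [1] proved that three axioms are complete for marginal independence (see also [2]). His report closes with a counting argument, which shows that the statements of a model cannot in general be stored in fewer than exponentially many bits. We estimate this number of bits to second order.

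**Notation:** $U=\{1,\dots,n\}$, $\ell=\lceil n/2\rceil$ and $N=\binom n\ell$. Logarithms are to base 2. Three quantities are considered:

1) $M(n)$, the number of sets of marginal statements that hold exactly in some discrete distribution on $U$.

2) $V(n)$, the number of union-closed families of subsets of $U$. The number of closure operators on $U$, and hence of closed sets of functional dependencies, is $V(n)/2$.

3) $R(n)$, the largest size of an *irredundant* family, that is, a family in which no member is a union of other members.

**Counting theorem:** Each of $\log M(n)$, $\log V(n)$ and $R(n)$ lies between

$$N\Big(1+\frac{9/8-o(1)}{n}\Big)\qquad\text{and}\qquad N\Big(1+\frac{2+o(1)}{n}\Big).$$

For odd $n$, the constant $9/8$ can be replaced by $25/16$.

Matúš [4] described marginal independence by families of connected sets, and small cases are enumerated in [6]. Closure operators were counted by Burosch, Demetrovics, Katona, Kleitman and Sapozhenko [8] and by Alekseev [7], who proved $\log V(n)\sim N$. The leading term of the theorem follows from [4] and [7].

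I know of no earlier upper bound with a second term of the correct order, even for $R(n)$. Kleitman [9] proved a bound $N+O(2^n/n)$ for the wider class of families in which no member is the union of two others. Its second term exceeds ours by a factor of order $\sqrt n$. The constant 2 was obtained by Katona and Tarján [10], and by Carroll and Katona [11], for the size of families in narrower classes, where no member contains two incomparable members. Our precision is comparable to that of [13], [14] for matroids, whose number has logarithm between $N/n$ and $(2+o(1))N/n$.

The upper bound is proved by revealing a random family one set at a time. Pippenger [15] and Kahn [16] used entropy in this way to count monotone functions. Locating a family from a small sample is an idea of Kleitman and Winston [17] and Sapozhenko [18], applied to matroids in [14]. The new difficulty is that a chain of sets can enter and leave a union-closed family many times. The resulting gains are controlled by a discharging argument in section 6.

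## 2. MARGINAL STATEMENTS AND UNION-CLOSED FAMILIES

A *marginal statement* $(x,y)$, for disjoint $x,y\subseteq U$, holds in $P$ if $P(x,y)=P(x)P(y)$. We write $xy$ for $x\cup y$. A set $\Sigma$ of statements is *closed* if it contains every $(x,\emptyset)$ and obeys the sound axioms of [1]:

Symmetry $\quad (x,y)\to(y,x)$

Decomposition $\quad (x,yw)\to(x,y)$

Mixing $\quad (x,y)\ \&\ (xy,w)\to(x,yw)$

**Definition:** A *building set* is a family of non-empty subsets of $U$ that contains all singletons and the union of any two intersecting members. A non-empty set $K$ is *connected* in $\Sigma$ if no $(x,y)\in\Sigma$ with non-empty $x,y$ has $xy=K$. A set *crosses* $(x,y)$ if it lies in $xy$ and meets both $x$ and $y$.

The next proposition is background. The correspondence is that of [4], and the construction is a variant of the moment parametrization in [5].

**Proposition 1:** Taking connected sets is a bijection from closed sets to building sets. Every closed set holds exactly in some strictly positive binary distribution.

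**Proof:** By decomposition, no connected set crosses a statement of $\Sigma$. It follows that the connected sets form a building set.

Conversely, every statement outside $\Sigma$ is crossed by a connected set. As in [1], shrink the statement to a minimal $(x,y)\notin\Sigma$. Suppose $(x'y',x''y'')\in\Sigma$, where $x=x'x''$, $y=y'y''$ and both sides are non-empty. By symmetry assume $x'\neq\emptyset$. Minimality gives $(x',y'),(y,x'')\in\Sigma$. Mixing then gives $(x',x''y)$ and next $(y,x)$, a contradiction. So $xy$ is connected. Hence the connected sets determine $\Sigma$.

Now let $\mathcal B$ be a building set. The maximal members of $\mathcal B$ inside a set $X$ partition $X$. Let $m(X)$ be 0 if one of these parts is a singleton, and otherwise let it be $\varepsilon^k$, where $k$ is the number of parts and $\varepsilon=2^{-n}$. Then

$$P(v)=2^{-n}\sum_{X\subseteq U}m(X)\prod_{i\in X}v_i,\qquad v\in\{-1,1\}^U,$$

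is a strictly positive distribution with moments $m(X)$. If no member of $\mathcal B$ crosses $(x,y)$, all the relevant moments factor and $(x,y)$ holds. If $K\in\mathcal B$ crosses it, then $m(K)=\varepsilon>m(K\cap x)m(K\cap y)$ and it fails. The connected sets of $P$ are therefore the members of $\mathcal B$. □

**Remark 1:** $M(n)$ is thus unchanged if only positive or only binary distributions are allowed. In particular, the additional non-Horn axiom for binary models suggested in [1, section 3] does not exist.

**Remark 2:** The substitution $(x,y)\mapsto I(x,U-xy,y)$ turns the three axioms into the axioms for fixed-context statements. Every set closed under the latter holds exactly in some discrete distribution ([1, theorem 5], [3]). So $M(n)$ also counts the fixed-context structures of discrete distributions.

**Definition:** Let $w=\sqrt n\log n$. A union-closed family is *trimmed* if it has no member of size below $n/2-w$ and contains every set of size above $n/2+w$.

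From now on $n$ is large. To trim a family, delete the small sets and add the large ones. This keeps a union-closed family union-closed. It also makes a building set union-closed, since two remaining members either intersect or have a union of size above $n/2+w$. By Hoeffding's inequality only $O(N/n^2)$ sets are small or large. Therefore, if $T(n)$ is the number of trimmed families,

$$\log M(n),\ \log V(n)\ \le\ \log T(n)+O(N/n^2). \tag{1}$$

## 3. THE LOWER BOUND

A family is irredundant exactly when every member has a *private point*, one that lies in no member properly contained in it. Different subfamilies of an irredundant family generate different union-closed families, so $R(n)\le\log V(n)$. If all members have at least two points, adding the singletons gives different building sets. All the lower bounds therefore follow from the next proposition, which uses the residue codes of Graham and Sloane [12].

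**Proposition 2:** There is an irredundant family of at least $N(1+(9/8-o(1))/n)$ sets, each of size at least $\lfloor n/2\rfloor-2$. For odd $n$, the constant can be taken to be $25/16$.

**Proof:**

**Case 1:** $n=2k$.

Call three points *special* and label them $1,2,3$. Label the other points $6,\dots,n+2$. For a residue $c$ modulo $n+2$, take

- $\mathcal G_1$: the $k$-sets with at least one special point;
- $\mathcal G_2$: the $(k-1)$-sets with no special point;
- $\mathcal G_3$: the $(k-1)$-sets with at least two special points and label sum $c$;
- $\mathcal G_4$: the $(k-2)$-sets with no special point and label sum $c$.

Deleting different points from a set gives different label sums. So a member of $\mathcal G_2$ or $\mathcal G_4$ properly contains at most one member, and has a private point. In a member of $\mathcal G_3$, or a member of $\mathcal G_1$ with one special point, the special points are private.

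Let $A\in\mathcal G_1$ have at least two special points. It contains no member of $\mathcal G_2$ and at most one member of each of $\mathcal G_3,\mathcal G_4$. If it contained one of each, these would arise by deleting an ordinary point and by deleting two special points. The ordinary point would then have label 3, 4 or 5, which is impossible. So $A$ has a private point.

We have $|\mathcal G_1|+|\mathcal G_2|=N+\frac2k\binom{n-3}{k-1}=N+(\frac12+o(1))N/n$. By averaging, some $c$ gives $|\mathcal G_3|+|\mathcal G_4|\ge(\frac12+\frac18-o(1))N/n$.

**Case 2:** $n=2k+1$.

Take the family of case 1 on the first $2k$ points, and add all $(k+1)$-sets that contain $n$. The point $n$ is private in each added set. Since $2\binom{2k}k=N(1+1/n)$, the size is at least $N(1+1/n)(1+(9/16-o(1))/n)$. □

## 4. THE ENTROPY OF A UNION-CLOSED FAMILY

The symbol $\tilde O$ hides a fixed power of $\log n$. The upper bounds follow from (1) and the next theorem, applied to the uniform distribution. Its proof occupies sections 4–6.

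**Theorem 3:** Every random trimmed family $\mathcal F$ has entropy

$$H(\mathcal F)\le N+2N/n+\tilde O(Nn^{-1.1}).$$

We assume throughout that $H(\mathcal F)\ge N$, since otherwise there is nothing to prove.

**Notation:** A *member* is a set in $\mathcal F$. The layer $L_j$ consists of all $j$-subsets of $U$, and is *central* if $|j-n/2|\le w+2$. An *edge* is a pair $(B,A)$ with $B\subset A$ and $|A|=|B|+1$. Here $B$ is a *lower neighbour* of $A$, and $A$ is an *upper neighbour* of $B$. We write $B+x$ for $B\cup\{x\}$ and $u_+$ for $\max(u,0)$. Recall that $2^n=O(N\sqrt n)$.

**Definition:** The *core* of $X$ is the union of the members properly contained in $X$. A non-empty set is *forced* if it equals its core. All other sets are *unforced*. The number of forced upper neighbours of $B$ is $e(B)$.

Forced sets are members, and the layers below $X$ determine whether $X$ is forced. If an unforced set properly contains a member, its core is the largest such member. In particular, *an unforced set has at most one member among its lower neighbours*.

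We reveal $\mathcal F$ by the following experiment. Independently of $\mathcal F$ and of each other, mark each set as a *probe* with probability $n^{-1.9}$, and as *early* with probability $\tau=n^{-0.1}$. Sets that are not early are *late*.

First disclose all the marks, and disclose which probes are forced. Then ask of every set whether it is a member. The layers are asked from the bottom up. Within a layer the early sets come first, and otherwise the order is fixed.

Let $p_B$ be the conditional probability that $B$ is a member, just before it is asked. Let $h$ be the binary entropy function and $H_j=E\sum_{B\in L_j}h(p_B)$. The probes cost at most $n^{-1.9}2^n$ bits, so the chain rule gives

$$H(\mathcal F)\le \sum_jH_j+O(Nn^{-1.4}). \tag{2}$$

Put $\eta_B=1$ if $B$ is forced and $\eta_B=h(p_B)$ otherwise. Put $\lambda=5\log n$. Then

$$\eta_B\le\lambda p_B+n^{-3}, \tag{3.a}$$

$$1\le 3p_B+13(1-\eta_B). \tag{3.b}$$

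The first inequality follows from $h(p)\le p\log(e/p)$, separating the cases $p\ge n^{-4}$ and $p<n^{-4}$. The second follows from $h(1/3)<12/13$.

**Definition:** The *debt* of a possibly random set of edges is the expected sum of $\eta_B$ over its edges $(B,A)$ with $A$ unforced. Let $D_j$ be the debt of all edges from $L_j$ to $L_{j+1}$. The *slack* of $L_j$ is $S_j=E\sum_{B\in L_j}(1-\eta_B)e(B)$. Let $F_j$ be the expected number of forced sets in $L_j$. Put $\mu_j=F_j$ for $j\le\ell$ and $\mu_j=|L_j|-F_j$ for $j>\ell$. Finally,

$$D=\sum_jD_j,\qquad S=\sum_jS_j,\qquad \Gamma=\sum_j|2j-n-1|\,\mu_j .$$

Only central layers contribute to these sums. Note that

$$\Gamma\ \ge\ \sum_{s\ge1}2s\,\mu_{\ell-s}+\sum_{s\ge1}(2s-1)\mu_{\ell+s}. \tag{4}$$

**Lemma 1:** $\displaystyle\sum_jH_j=N+\frac2n\Big(D-S-\Gamma+\tilde O(n^{-1/2})(D+S+\Gamma)\Big).$

**Proof:** Summing $\eta_B$ over all edges from $L_j$ to $L_{j+1}$ gives

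$$(n-j)(F_j+H_j)=(j+1)F_{j+1}+D_j-S_j. \tag{5}$$

With $a_j=F_j/|L_j|$, this reads $H_j=|L_j|(a_{j+1}-a_j)+(D_j-S_j)/(n-j)$. Since $a_0=0$ and $a_n=1$, summation by parts gives

$$\sum_{j<n}|L_j|(a_{j+1}-a_j)=N-\sum_j\frac{|2j-n-1|}{n-j+1}\,\mu_j .$$

In central layers both denominators equal $(n/2)(1+\tilde O(n^{-1/2}))$. □

Our aim is thus to prove $D\le N+S+\Gamma+o(N)$. We record two bounds for $j<\ell$:

$$E\sum_{B\in L_j}\eta_B=F_j+H_j\le F_{j+1}+2D_j/n, \tag{6.a}$$

$$E|\mathcal F\cap L_j|\le F_{j+1}+2N/n. \tag{6.b}$$

The first follows from (5). For the second, count the edges going up from members: a forced set receives at most $j+1\le n-j$ of them, and an unforced set at most one.

**Definition:** For an edge $(B,A)$, say that $A$ is *alive at* $B$ if $A$ is not a union of members asked before $B$.

An unforced set is alive at all its lower neighbours. Any set is alive at no more than two lower neighbours that are members.

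**Lemma 2:** Let $\mathcal E$ be a random set of edges such that, before $B$ is asked, it is known whether $(B,A)\in\mathcal E$. Then the debt of $\mathcal E$ is at most

$$\lambda\,E\,\#\{(B,A)\in\mathcal E:\ B\in\mathcal F,\ A\text{ alive at }B\}+n^{-3}E|\mathcal E| .$$

**Proof:** Let $\xi$ indicate that $(B,A)\in\mathcal E$ and $A$ is alive at $B$. It is known before $B$ is asked, so $E[\xi p_B]=E[\xi\,1_{B\in\mathcal F}]$. Apply (3.a) and sum. □

The last term in lemma 2 is always $O(Nn^{-1.5})$.

**Lemma 3:** Let $t\ge4$, and let $\mathcal X\subseteq L_{j+1}$ consist of non-members $X$ with $e(X)\le t/4$. Let $r_{\mathcal X}(O)$ be the number of upper neighbours of $O$ in $\mathcal X$. Then

$$\sum_{O\in\mathcal F\cap L_j}(r_{\mathcal X}(O)-t)_+\le 4|L_{j+2}|/t .$$

**Proof:** Suppose $r=r_{\mathcal X}(O)\ge t$. Among the sets $O+x+y$ with $x\ne y$ and $O+x,O+y\in\mathcal X$, at least $r(r-1-t/4)/2\ge rt/4$ are unforced. Each of these has core $O$, so it arises from no other member. □

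**Lemma 4:** $D+S+\Gamma=\tilde O(N)$.

**Proof:** Let $m_j$ be the expected number of sets in $L_{j+1}$ that are alive at some member of $L_j$. By lemma 2,

$$D_j\le2\lambda m_j+N/n^2=O(\lambda N).$$

We sum over the central layers in three ranges.

**Case 1:** $|j-\ell|\le\lambda^4$. These layers contribute $O(\lambda^5N)$.

**Case 2:** $j>\ell+\lambda^4$.

A set with two forced lower neighbours in $L_j$ is a union of members of earlier layers. So each set counted in $m_j$ has at least $j$ unforced lower neighbours. As $n-j\le j$, this gives $m_j\le\mu_j$. By (4), these layers contribute $O(\Gamma/\lambda^3+N)$.

**Case 3:** $j=\ell-s$ with $\lambda^4<s\le w+3$.

Put $t=s/\lambda^2$. The sets $A$ counted in $m_j$ are of three kinds.

- Members. By (6.b) they contribute at most $\mu_{j+2}+2N/n$.
- Non-members with $e(A)>t/4$. These satisfy $1\le\eta_A+(4/t)(1-\eta_A)e(A)$. By (6.a) they contribute at most $\mu_{j+2}+O(\lambda N/n)+4S_{j+1}/t$.
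- The remaining non-members. By lemma 3 and (6.b) they contribute at most $t\mu_{j+1}+2tN/n+4N/t$.

Hence

$$D_j=O\Big(\frac s\lambda(\mu_{j+1}+\mu_{j+2})+\frac{S_{j+1}}\lambda+\frac{\lambda^3N}s+\frac{sN}{\lambda n}\Big).$$

Together the three cases give $D=O(\lambda^5N+(S+\Gamma)/\lambda)$. On the other hand, (2), lemma 1 and $H(\mathcal F)\ge N$ give $S+\Gamma\le2D+N$. The lemma follows. □

## 5. PREDICTION FROM SAMPLES

From now on $t=n^{0.6}$. A quantity is *negligible* if it is $\tilde O(Nn^{-0.1})$.

Two sets of one layer are *adjacent* if they have a common lower neighbour. A set in a central layer is *predicted forced* if more than half of the probes adjacent to it are forced, and *predicted unforced* otherwise. In the other layers the status of a set is certain and is predicted correctly. Let $\Delta$ be the expected number of wrong predictions.

**Definition:** A set predicted unforced is *active* if at least half of its upper neighbours are predicted forced, and *idle* otherwise. An idle set $B$ is *faulty* if it is a member or $e(B)>t/4$. Further,

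- $\mathcal A_0$ consists of the active sets below $L_\ell$ and the sets of $L_\ell$ predicted unforced;
- $\mathcal A_1$ consists of the sets above $L_\ell$ predicted unforced;
- $\mathcal A=\mathcal A_0\cup\mathcal A_1$.

All these properties except faultiness are known before the first question. None of them depends on the early marks.

**Lemma 5:**

a) $\Delta=\tilde O(N/n)$.

b) $E\sum_{B\text{ idle}}\eta_B$ and $E\sum_{B\text{ not idle}}(1-\eta_B)$ are $\tilde O(N/n)$.

c) The expected number of faulty sets is $O(N/\sqrt n)$.

d) $E|\mathcal A_0|\le N+\tilde O(N/n)$ and $E|\mathcal A_1|\le\sum_{j>\ell}\mu_j+\Delta$. In particular $E|\mathcal A|=\tilde O(N)$.

**Proof:** a) Let $g(A)$ indicate that $A$ is forced. By definition,

$$D+S=E\sum_{(B,A)}|\eta_B-g(A)|. \tag{7}$$

If $A,A'$ have the common lower neighbour $B$, then $|g(A)-g(A')|\le|\eta_B-g(A)|+|\eta_B-g(A')|$. So the expected number of adjacent pairs of different status is at most $n(D+S)=\tilde O(nN)$.

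A set in a central layer is adjacent to at least $n^2/5$ sets. Thus, in expectation, only $\tilde O(N/n)$ such sets differ from a third or more of their adjacent sets. For every other set, Chernoff's bound shows that the prediction fails with probability $\exp(-\Omega(n^{0.1}))$.

b) Replacing $g$ by the prediction changes (7) by at most $n\Delta$, so the sum remains $\tilde O(N)$. An idle $B$ contributes at least $\eta_Bn/5$ to it, and an active $B$ at least $(1-\eta_B)n/5$. A set predicted forced has $\eta_B=1$ unless the prediction is wrong.

c) An idle set with $e(B)>t/4$ satisfies $1\le\eta_B+(4/t)(1-\eta_B)e(B)$. The expected number of these is at most $\tilde O(N/n)+4S/t$. Any other faulty set is a member with at least $n/4$ unforced upper neighbours, and it shares none of them with another member. There are at most $4\cdot2^n/n$ such sets.

d) Every set satisfies $1=h(p_B)+(1-\eta_B)+g(B)$. By a) and b), the expected number of active sets below $L_\ell$ is therefore at most $\sum_{j<\ell}H_j+\tilde O(N/n)$. Summing (6.a) gives $\sum_{j<\ell}H_j\le F_\ell+2D/n$. The layer $L_\ell$ contributes at most $N-F_\ell+\Delta$ to $E|\mathcal A_0|$. The bound for $\mathcal A_1$ is immediate. □

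An unforced set has at most one member among its lower neighbours, but naming that neighbour could cost $\log n$ bits. The next lemma shows that, for sets in $\mathcal A$, the early answers essentially leave a single candidate.

**Lemma 6:** For each $A\in\mathcal A$ one can designate at most one edge into $A$ so that the other edges into sets of $\mathcal A$ have negligible total debt.

**Proof:** Let $\mathcal I_j$ be the information available once the early sets of $L_j$ have been asked. For a late $B\in L_j$ and an upper neighbour $A\in\mathcal A$, put

$$q_B=P(B\in\mathcal F\mid\mathcal I_j),\qquad z_{BA}=P(B\in\mathcal F,\ A\text{ unforced}\mid\mathcal I_j).$$

If $A$ has late lower neighbours, designate an edge that maximizes $z_{BA}$. Let $y_A$ be the sum of $z_{BA}$ over the other late lower neighbours.

Lemma 2 applies to the undesignated edges. Separate the forced sets $A$, the unforced sets with an early member as lower neighbour, and the rest. The debt is then at most

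$$\lambda\Big(2\Delta+\tau E|\mathcal A|+E\sum_{A\in\mathcal A}y_A\Big)+O(Nn^{-1.5}).$$

By lemma 5 and the Cauchy–Schwarz inequality, it suffices to prove

$$E\sum_{A\in\mathcal A}y_A^2=O(Nn^{-0.3}). \tag{8}$$

For a late $B$, consider its upper neighbours in $\mathcal A$. Let $\omega_B$ count those that are unforced and have a member other than $B$ as a lower neighbour. Let $\sigma_B$ count those with exactly one early member among their lower neighbours.

The choice of the designated edge gives $y_A^2\le\sum_{B\ne B'}z_{BA}z_{B'A}$, the sum being over ordered pairs. Since $z_{BA}\le q_B$,

$$E\sum_Ay_A^2\le E\sum_{B\text{ late}}q_B\,E[\omega_B\mid\mathcal I_{|B|}]=E\sum_{B\text{ late}}q_B\,\omega_B . \tag{9}$$

Fix $\mathcal F$ and the probes, and condition on $B$ being late. The sets counted in $\omega_B$ have distinct members as lower neighbours. So $\sigma_B$ is at least a binomial variable with parameters $\omega_B$ and $\tau$. By Chernoff's bound,

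$$\omega_B\le(2/\tau)\sigma_B+n^{0.2}\,1_{\omega_B\ge1} \tag{10}$$

except with probability at most $\exp(-n^{0.1}/8)$. The exceptions contribute $o(N/n)$ to (9). We treat the two terms of (10) in turn.

As $\sigma_B$ is determined by $\mathcal I_{|B|}$, we have

$$\Pi:=E\sum_{B\text{ late}}q_B\sigma_B=E\sum_{B\text{ late}}p_B\sigma_B=E\sum_{B\text{ late}}1_{B\in\mathcal F}\,\sigma_B .$$

A set $A$ that contributes to the last sum has two members as lower neighbours, so it is wrongly predicted. The sets with at most $n^{0.2}$ such members contribute at most $n^{0.2}\Delta$. For any other set, the probability that exactly one of these members is early is $\exp(-\Omega(n^{0.1}))$. Hence $\Pi=\tilde O(Nn^{-0.8})$, and the first term of (10) contributes $\tilde O(Nn^{-0.7})$.

In the second term, the idle sets contribute at most $n^{0.2}$ times the expected number of idle members. By lemma 5(c) this is $O(Nn^{-0.3})$. For the other sets, $\omega_B\ge1$ implies $\sigma_B\ge1$ with conditional probability at least $\tau$. By (3.b) and lemma 5(b) they contribute at most

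$$\frac{n^{0.2}}\tau\,E\,\#\{B\text{ late and not idle}:\sigma_B\ge1\}\le n^{0.3}\big(3\Pi+\tilde O(N/n)\big)=\tilde O(Nn^{-0.5}).$$

This proves (8). □

## 6. THE UPPER BOUND

Lemma 6 limits the debt to one unit for each set of $\mathcal A$. The idle sets below $L_\ell$ are too numerous to be allowed a unit each. We charge their debt to $\Gamma$, to $S$, and to sets of $\mathcal A_0$ that do not use their own unit.

**Definition:** For $|O|\le\ell-2$, let $W(O)$ be the set of points $x\notin O$ such that $O+x$ is idle and alive at $O$. Put $r(O)=|W(O)|$. Call $O$ *narrow* if $r(O)\le2t$. These data are known before $O$ is asked.

**Definition:** Let $Z\in\mathcal A_0$, and let $O$ be the union of the members of size at most $|Z|-2$ contained in $Z$. Call $Z$ *shielded* if $|Z-O|\ge2$, the set $O$ is a narrow member, $Z-O\subseteq W(O)$, and $Z-x$ is idle for every $x\in Z-O$. Let $Y$ be the expected number of shielded sets.

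**Lemma 7:** The edges into shielded sets have negligible debt.

**Proof:** Whether $Z$ is shielded is known before its lower neighbours $Z-x$ are asked. Let $O$ be as in the definition.

**Case 1:** $x\in O$.

If $Z-x$ is a member, then $Z=O\cup(Z-x)$ is forced and so is wrongly predicted. By lemma 2, these edges have debt at most $2\lambda\Delta+O(Nn^{-1.5})$.

**Case 2:** $x\notin O$.

The set $B=Z-x$ is idle, its core is $O$, and $x\in W(O)$. So each idle $B$ is the lower end of at most $2t$ such edges. By lemma 5(b) their debt is $\tilde O(tN/n)$. □

**Lemma 8:** Up to a negligible term, the edges into idle sets below $L_\ell$ have debt at most

$$\sum_{s\ge1}2s\,\mu_{\ell-s}+S+Y .$$

**Proof:** The edges in question that start at $O$ have debt at most $E[\eta_Or(O)]$. Let $W'(O)$ consist of those $x\in W(O)$ for which $O+x$ is not faulty, and put $r'(O)=|W'(O)|$. A faulty set is alive at no more than two members, so lemma 5(c) gives

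$$E\sum_{O\in\mathcal F}(r(O)-r'(O))=O(N/\sqrt n). \tag{11}$$

**Case 1:** $O$ is not narrow.

Here $r(O)\le2(r(O)-t)$. By lemma 2, the debt of these edges is at most $2\lambda E\sum_{O\in\mathcal F}(r(O)-t)_++O(Nn^{-1.5})$. Use (11), and apply lemma 3 in each layer to the idle sets that are not faulty. The result is $\tilde O(2^n/t+N/\sqrt n)$, which is negligible.

**Case 2:** $O$ is narrow.

Write $|O|=\ell-s-1$, where $s\ge1$. Put $\delta_O=\eta_O$ if $O$ is idle and $\delta_O=1-\eta_O$ otherwise. By (3.b),

$$\eta_O\,r(O)\le 2s\,\eta_O+3p_O\,(r(O)-2s)_++26t\,\delta_O .$$

By (6.a), the first terms have expected sum at most $\sum_s2s\,\mu_{\ell-s}+O(wD/n)$. By lemma 5(b), the last terms have negligible expected sum. In the middle terms, $p_O$ may be replaced by $1_{O\in\mathcal F}$ without changing the expectation. By (11), it remains to prove

$$E\sum_{O\text{ narrow member}}3(r'(O)-2s)_+\le S+Y+\text{a negligible term}. \tag{12}$$

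Call a set *clean* if it is idle, not faulty, and below $L_\ell$. Clean sets are non-members. For a narrow member $O$, call $Z=O\cup J$ a *stop* of $O$ if $J$ is minimal among the non-empty subsets of $W'(O)$ for which $O\cup J$ is not clean. Then $2\le|J|\le s+1$, and every $(s+1)$-subset of $W'(O)$ contains such a $J$.

Choose a pair of points inside each $J$. The pairs form a graph on $W'(O)$ with no independent set of size $s+1$. Remove a maximal independent set three times in succession. At each step, every remaining vertex has a neighbour in the set just removed. Writing $r'=r'(O)$, the graph therefore has at least

$$(r'-s)+(r'-2s)+(r'-3s)=3(r'-2s)$$

pairs. So the left side of (12) is at most the expected number of pairs $(O,Z)$ in which $Z$ is a stop of $O$.

**Case 2.1:** $Z$ is forced.

Choose $x\in J$ and put $B=Z-x$. Every set $X$ with $O\subsetneq X\subseteq B$ is clean, so the core of $B$ is $O$. Hence the edge $(B,Z)$ determines the pair $(O,Z)$. The expected number of these pairs is at most

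$$E\sum_{B\text{ clean}}e(B)\le S+\frac t4\,E\sum_{B\text{ idle}}\eta_B=S+\tilde O(tN/n).$$

**Case 2.2:** $Z$ is unforced.

Now the core of $Z$ is $O$, so $Z$ determines the pair. Since $|Z|\le\ell$ and $Z$ is not clean, it is wrongly predicted, or faulty, or in $\mathcal A_0$. By lemma 5, the first two possibilities have negligible expected count. In the third, $Z$ is shielded.

This proves (12). □

**Proof of theorem 3:** We split the edges $(B,A)$ according to $A$, and omit negligible terms.

**Case 1:** $A$ is predicted forced.

Let $\pi_A$ be the sum of $p_B$ over the lower neighbours at which $A$ is alive. At any stage of the experiment, the terms for sets not yet asked have conditional expected sum at most 2, because $A$ is alive at no more than two members. Expanding the square gives $E\pi_A^2\le4E\pi_A\le8$.

Only wrongly predicted sets carry debt in this case. By (3.a) and the Cauchy–Schwarz inequality, their debt is at most

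$$\lambda(8\cdot2^n\Delta)^{1/2}+\Delta=\tilde O(Nn^{-1/4}).$$

**Case 2:** $A\in\mathcal A_1$. By lemmas 5(d) and 6, the debt is at most $\sum_{j>\ell}\mu_j$.

**Case 3:** $A\in\mathcal A_0$. By lemmas 6 and 7, only the designated edges into unshielded sets matter. By lemma 5(d), the debt is at most $N-Y$.

**Case 4:** $A$ is idle and below $L_\ell$. By lemma 8, the debt is at most $\sum_s2s\,\mu_{\ell-s}+S+Y$.

Adding the four cases and using (4),

$$D\le N+S+\Gamma+\tilde O(Nn^{-0.1}).$$

Lemmas 1 and 4, together with (2), now give the theorem. □

This completes the proof of the counting theorem. The argument also describes a typical model.

**Corollary:** Choose a closed set of marginal statements uniformly at random, and let $2\le d\le\sqrt n$. The expected number of connected sets of size at most $\ell-d$, plus the expected number of sets of size at least $\ell+d$ that are not connected, is $\tilde O(N/d)$.

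**Proof:** The trimmed family of connected sets has entropy at least $\log M(n)-O(N/n^2)\ge N$, so lemma 4 applies. Non-members are unforced. By (4) and (6.b), the expectation is $O(\Gamma/d+wN/n+N/n^2)$. □

## COMMENT

The exact second constant is not determined here, and the remaining gap is tied to an old question about codes. Call $\mathcal C\subseteq L_{\ell-1}$ a *code* if no two of its sets have a common upper neighbour. For every code, $\mathcal C\cup L_\ell$ is irredundant, so $R(n)\ge N+|\mathcal C|$.

Counting upper neighbours gives the packing bound $|\mathcal C|\le(2+o(1))N/n$, while the construction of [12] gives $(1-o(1))N/n$. If codes asymptotically meet the packing bound, the upper bound of the counting theorem is exact to second order. If the constant 2 can be lowered for any of the three quantities, the packing bound can be lowered by a constant factor as well. I do not know whether either of these happens.
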